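# How often does the natural extension know the next choice? Optimal rates for learning a coherent choice function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the natural extension of $\ell$ randomly observed choices fails to reproduce a new choice. For $d\ge3$ states and a choice among $n$ options, we show that its worst-case order over all coherent choice functions is $\ell^{-2/((n-1)d)}$, and that no prediction rule achieves a better order. This requires that option sets with at least $n$ options are sometimes observed; otherwise the worst-case error of every rule stays bounded away from zero. We also determine the rate for two states. Finally, we show that the natural extension automatically benefits from extra structure, such as E-admissibility or a finite number of preference orders.

## 1. Introduction

A decision-maker with imprecise beliefs can often discard some of her options without being able to pick a best one. Coherent choice functions model such behaviour by means of sets of preference orders [1, 2]. They come with a conservative method of inference, the natural extension, which rejects an option only if earlier choices force it to [3, 4].

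Decadt, Erreygers and De Bock [5] give algorithms that compute the natural extension of a finite assessment. To test them, they draw option sets at random, apply a hidden choice function, and measure the time and space needed to process the result. They also suggest that the resulting models might converge to the hidden one.

Their experiment raises a question that does not seem to have been studied. *How likely is the natural extension to reproduce the hidden choice from a new option set, and could a less cautious method do better?* One might expect caution to be costly, since the natural extension never guesses and uses only the observed rejections.

We show that, in the worst case, it costs no more than a constant factor. With $d\ge3$ states, $n$ new options and $\ell$ observations, the best possible probability of error has order
$$\ell^{-2/((n-1)d)},$$
and the natural extension attains this order. We assume nothing about the hidden choice function beyond coherence.

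The closest earlier results concern pairwise choice. If all option sets have two elements, the problem is essentially to estimate a convex set of dimension $d-1$ by the convex hull of a sample. The rate $\ell^{-2/d}$ then follows from the work of Groemer [6] and Bárány and Larman [7], and it is known to be minimax optimal [8]. For two states and three options, the geometry resembles that of the planar quadrant hulls studied by Har-Peled [9] and by Cholaquidis and Cuevas [10]. Rates for recovering a single preference relation from pairwise choices are given in [11].

For larger option sets, the set to be learned is convex in each option separately, but not jointly. Our main technical step extends the estimate of Bárány and Larman to such sets. Its ingredients are a covering argument for Macbeath regions that goes back to Ewald, Larman and Rogers [12], and $\varepsilon$-nets [13], whose use for random polytopes is explained in [14].

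Section 2 recalls the framework and Section 3 states the main result. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 treats specific decision rules, including the four that are tested in [5], and Section 7 lists what remains open.

## 2. Choice functions and their natural extension

We use the framework of [5] with $d\ge2$ states. An *option* is a vector in $\mathbb R^d$, and an *option set* is a non-empty finite set of options. We write $u>0$ if $u\ge0$ pointwise and $u\neq0$, and we let $\mathbf 1$ denote a vector of ones of any length.

A *coherent cone*, also called a coherent set of desirable options, is a set $G\subseteq\mathbb R^d\setminus\{0\}$ that contains every $u>0$ and is closed under addition and positive scaling. It therefore contains no $u\le0$. It represents the preference order in which $v$ is preferred to $u$ when $v-u\in G$.

A choice function is *coherent* if, for some non-empty family $\mathcal D$ of coherent cones, it is given by
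$$C_{\mathcal D}(A)=\{u\in A:\ (A-u)\cap G=\emptyset\text{ for some }G\in\mathcal D\}.$$
The other options in $A$ are *rejected*.

Suppose that we see $C=C_{\mathcal D}$ applied to $A_1,\dots,A_\ell$. This gives the *assessment*
$$\{(C(A_t),A_t\setminus C(A_t)):1\le t\le\ell\}.$$
A coherent cone is *compatible* with it if it meets $A_t-w$ for every $t$ and every rejected $w\in A_t$. The *natural extension* $C_\ell$ is the choice function given by the family of all compatible cones. This family includes $\mathcal D$, so $C(A)\subseteq C_\ell(A)$ for all $A$. The natural extension can thus err only by rejecting too little.

**Running Example 2.1.** A ferry operator faces calm, rough or stormy weather, so $d=3$, and each timetable is a vector of three profits. For years, a dispatcher has received lists of two to five timetables and crossed out those she found unacceptable. She has now retired. The natural extension of her archive never crosses out a timetable that she would have kept, but how often does it find all the ones that she would have removed? ◊

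## 3. Predicting a new choice

We generate observations as in the experiments of [5]. The option sets $A_1,\dots,A_\ell$ are independent. Their sizes follow a fixed distribution with finite support in $\{2,3,\dots\}$, and $m$ denotes the largest size that has positive probability. Given the sizes, all options are independent and uniform on $[0,1]^d$. A new option set $B$ consists of $n\ge2$ further independent uniform options. We list options in the order in which they were drawn.

A *prediction rule* $\hat C$ is any measurable, possibly randomised, method that uses the assessment to select a subset $\hat C(B)$ of $B$. It need not be coherent or conservative. Its *error* is
$$\operatorname{err}(\hat C,C)=\Pr\big(\hat C(B)\ne C(B)\big),$$
where the probability is over both the observations and $B$.

Throughout, $\ell\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, $n$ and the size distribution, unless we say otherwise. The same goes for constants $c,c_0,c_1$. We let
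$$k=\begin{cases}n-1&\text{if }d\ge3,\\ \min\{n-1,2\}&\text{if }d=2.\end{cases}$$

**Theorem 3.1.** *Let $C$ range over all coherent choice functions and $\hat C$ over all prediction rules.*

1. *If $m\ge k+1$, then*
$$\ell^{-2/(kd)}\ \lesssim\ \inf_{\hat C}\sup_C\operatorname{err}(\hat C,C)\ \le\ \sup_C\operatorname{err}(C_\ell,C)\ \lesssim\ \ell^{-2/(kd)}.$$
2. *If $m\le k$, then $\inf_{\hat C}\sup_C\operatorname{err}(\hat C,C)\gtrsim1$.*

So observing option sets of size at least $k+1$ is necessary, and going beyond that size does not improve the exponent.

**Running Example 3.2.** Here $m=5$. The worst-case error has order $\ell^{-2/3}$ for lists of two timetables, $\ell^{-1/3}$ for lists of three, and $\ell^{-1/6}$ for lists of five. For lists of six, it does not tend to zero, whatever method is used. ◊

The theorem also limits how far an assessment can be shortened by deleting observations. Call an observation *essential* if deleting it changes the natural extension. The next result uses Efron's exchangeability argument [15].

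**Corollary 3.3.** *If all observed option sets have size $n$, then the supremum over coherent $C$ of the expected number of essential observations has order $\ell^{1-2/(kd)}$.*

*Proof.* The $t$-th observation is essential exactly when the natural extension of the others errs on $A_t$. The expected number is therefore $\ell$ times the error after $\ell-1$ observations. ∎

## 4. An upper bound for the natural extension

In this section we fix $C=C_{\mathcal D}$. We write $|\cdot|$ for Lebesgue measure of the appropriate dimension.

### 4.1. From choices to tuples

For $\kappa\ge1$, let
$$K_\kappa=\{(h_1,\dots,h_\kappa)\in(\mathbb R^d)^\kappa:\ \text{every }G\in\mathcal D\text{ contains some }h_i\}.$$
Then $a_0$ is rejected from $\{a_0,\dots,a_\kappa\}$ if and only if $(a_i-a_0)_{i=1}^\kappa\in K_\kappa$. We call a set of tuples *separately convex* if fixing all entries but one always leaves a convex set.

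**Lemma 4.1.** *The interior $K_\kappa^\circ$ is separately convex and invariant under positive scaling of individual entries. Moreover, for every $\varepsilon\ge0$,*
$$\big|\{h\in\overline{K_\kappa}\cap[-1,1]^{\kappa d}:\ h-\varepsilon\mathbf 1\notin K_\kappa^\circ\}\big|\lesssim\varepsilon,$$
*with a constant that depends only on $\kappa$ and $d$. In particular, the boundary of $K_\kappa$ is a null set.*

*Proof.* Suppose that two tuples in $K_\kappa$ differ only in entry $i$. Every $G\in\mathcal D$ contains either one of their common entries or both of their $i$-th entries. Since $G$ is convex, $K_\kappa$ is separately convex. Applying this to small common translates of two interior tuples gives the same for $K_\kappa^\circ$. Scaling invariance is immediate.

The set $K_\kappa$ is also closed under pointwise increases. Hence $h\in\overline{K_\kappa}$ implies $h+t\mathbf 1\in K_\kappa^\circ$ for all $t>0$. The displayed set therefore meets each line parallel to $\mathbf 1$ in a set of diameter at most $\varepsilon$, and Fubini's theorem gives the bound. ∎

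It follows that the observed choices are Lebesgue measurable. Once they are fixed, the events about the natural extension that we consider are semi-algebraic conditions on the options, so these events are measurable too.

To extract tuples from option sets of different sizes, call $(a_0,\dots,a_r)$ *$\kappa$-padded* if $r\ge\kappa$ and

- $a_0\in[\frac13,\frac23]^d$,
- $\|a_i-a_0\|_\infty\le\frac13$ for $1\le i\le\kappa$, and
- $a_i\in[0,\frac13)^d$ for $i>\kappa$.

Its *$\kappa$-tuple* is then $h=(3(a_i-a_0))_{i=1}^\kappa$. If $m\ge\kappa+1$, each $A_t$ is $\kappa$-padded with a fixed positive probability. Conditionally on this, its $\kappa$-tuple is uniform on $[-1,1]^{\kappa d}$, and we call that tuple *observed*.

The differences $a_i-a_0$ with $i>\kappa$ belong to no coherent cone. So $a_0$ is rejected exactly when $h\in K_\kappa$, and

$$\text{every compatible cone contains an entry of every observed tuple in }K_\kappa.\tag{1}$$

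We also need the following form of the separation theorem. If $G$ is a coherent cone and $h\notin G$, there is a linear functional $f$ such that
$$f\ne0,\qquad f\ge0\text{ on }G,\qquad f(h)\le0.\tag{2}$$

For the rest of this section, assume that $m\ge k+1$. Let $S$ be the union of the relative interiors of the $2d$ facets of $[-1,1]^d$. We *normalise* a tuple by dividing each entry by its supremum norm. This maps the uniform distribution on $[-1,1]^{kd}$ to the uniform distribution on $S^k$. Put $\Omega=K_k^\circ\cap S^k$.

A *corner at* $x\in\Omega$ is a set of the form
$$\{h:\ f_i(h_i)<0\text{ for }i=1,\dots,k\},$$
where the $f_i$ are non-zero linear functionals with $f_i(x_i)\le0$. We call $x$ *exposed* if some corner at $x$ contains no observed tuple that belongs to $K_k$.

**Lemma 4.2.** $\operatorname{err}(C_\ell,C)\lesssim\int_\Omega\Pr(x\text{ is exposed})\,dx$.

*Proof.* If $C_\ell(B)\ne C(B)$, then some $b_0\in B$ is rejected by $C$ although a compatible cone $G$ misses $B-b_0$. We claim that there are $k$ other options $b_1,\dots,b_k\in B$ with $h=(b_i-b_0)_{i=1}^k\in K_k$.

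This is clear if $k=n-1$. Otherwise $d=k=2$. No element of $B-b_0$ is positive, since $G$ misses it, and those that are $\le0$ belong to no coherent cone. The rest are positive multiples of vectors $(t,-1)$ or $(-1,t)$ with $t>0$. A coherent cone that contains one of these also contains the one of the same type with the largest $t$. So two elements suffice, which proves the claim.

Almost surely, $h$ normalises to a point $x\in\Omega$. Applying (2) to $G$ and each $h_i$ gives a corner at $x$ whose tuples have no entry in $G$. By (1), $x$ is exposed.

There are at most $n^{k+1}$ ways to select $b_0,\dots,b_k$ from $B$. For each fixed selection, $h$ is independent of the observations and has density at most $1$ on $[-1,1]^{kd}$, so its normalisation has bounded density on $S^k$. A union bound completes the proof. ∎

### 4.2. Points that are unlikely to be exposed

For $t>0$, call $x\in\Omega$ *$t$-supported* if there is a measure $\nu$ on $\Omega$ that has total mass at most $1$, has density at most $1/t$, and gives mass at least $4^{-k}$ to every corner at $x$.

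**Lemma 4.3.** *If $x$ is $t$-supported, then $\Pr(x\text{ is exposed})\lesssim e^{-c\ell t}$.*

*Proof.* The definition implies that $t\le4^k|S^k|$. Complete $\nu$ to a probability measure $\bar\nu$ by placing the missing mass on an extra point that lies in no corner.

Each observation produces a normalised $k$-tuple according to a sub-probability measure with constant positive density on $S^k$. For a small constant $c_0$, this measure dominates $c_0t\nu$, and $c_0t\le1$. By rejection sampling, we can therefore let each observation produce a draw from $\bar\nu$ with probability $c_0t$, in such a way that any draw in $\Omega$ is the normalised tuple of that observation. This yields $N$ independent draws from $\bar\nu$, where $N$ is binomial with parameters $\ell$ and $c_0t$.

Now recall the $\varepsilon$-net theorem [13]. For a class of VC dimension $v$ and $N\ge8/\varepsilon$, the probability that $N$ independent draws miss some member of mass greater than $\varepsilon$ is at most $2(2N+1)^v2^{-\varepsilon N/2}$. Corners are intersections of $k$ half-spaces in $\mathbb R^{kd}$, so their VC dimension is bounded in terms of $k$ and $d$.

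Taking $\varepsilon=4^{-k}/2$, the conditional probability given $N$ that the draws miss a corner at $x$ is $\lesssim e^{-c_1N}$. Finally,
$$\mathbb E\,e^{-c_1N}\le\exp\big(-(1-e^{-c_1})c_0\ell t\big).\qquad∎$$

### 4.3. Most points are well supported

The next result is where separate convexity is used.

**Proposition 4.4.** *For every $\tau>0$, there is a measurable set $Z(\tau)\subseteq\Omega$ with $|Z(\tau)|\lesssim\tau^{2/d}$ such that every point of $\Omega\setminus Z(\tau)$ is $\tau^k$-supported.*

Its proof relies on two lemmas. For an open convex set $Q\subseteq[-1,1]^{d-1}$ and $x\in Q$, consider the halved Macbeath region
$$M_Q(x)=\{x+a/2:\ x+a\in Q\text{ and }x-a\in Q\}.$$
It is contained in $Q$ and is symmetric about $x$. The first lemma is known.

**Lemma 4.5** (Bárány and Larman [7]). *Uniformly in $Q$ and $\tau>0$,*
$$|\{x\in Q:|M_Q(x)|\le\tau\}|\lesssim\tau^{2/d}.$$
*If $Q$ is the interior of a polytope and $\tau\le\frac12$, then this measure is $\lesssim\tau(\log(1/\tau))^{d-2}$, with a constant that depends on $Q$.*

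These are the standard bounds for the wet part of a convex body of dimension $d-1$, combined with the comparison between caps and Macbeath regions in [7]. They are usually stated for bodies of volume one. Rescaling the first bound introduces a factor $|Q|^{1-2/d}\le2^{d-1}$. For $d=2$, both are immediate.

The second lemma says that a small set cannot occupy much of the Macbeath region of many points.

**Lemma 4.6.** *Let $Z\subseteq Q$ be measurable, let $\tau>0$, and let*
$$Y=\{x\in Q:\ |M_Q(x)|\ge\tau\text{ and }|M_Q(x)\cap Z|>\tfrac14|M_Q(x)|\}.$$
*Then $|Y|\le4^d|Z|$.*

*Proof.* Choose a maximal set $Y_0\subseteq Y$ of points whose regions are pairwise disjoint. It is finite, because each region has volume at least $\tau$.

For $y\in Y$, there is some $x\in Y_0$ whose region meets that of $y$. Thus $x+a/2=y+b/2$ for some $a,b$ with $x\pm a\in Q$ and $y\pm b\in Q$. The midpoint of $x-a$ and $y+b$ is $x-(y-x)/2$, so this point lies in $Q$. So does $x+(y-x)/2$. Hence $y\in x+4(M_Q(x)-x)$, and
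$$|Y|\le4^{d-1}\sum_{x\in Y_0}|M_Q(x)|\le4^d|Z|.\qquad∎$$

**Proof of Proposition 4.4.** It suffices to work in one of the $(2d)^k$ products of open facets that make up $S^k$. There, $\Omega$ is open and separately convex. For $x\in\Omega$, let $M_i(x)=M_Q(x_i)$, where $Q$ is the section of $\Omega$ obtained by varying only the $i$-th entry of $x$ within its facet.

Put $Z_0=\emptyset$. For $i=1,\dots,k$, let $Z_i$ consist of the points $x\in\Omega$ for which at least one of the following holds:

- $|M_i(x)|<\tau$;
- replacing $x_i$ by a uniform point of $M_i(x)$ gives a tuple in $Z_{i-1}$ with probability greater than $\frac14$.

These sets are Borel by Fubini's theorem, because $\{(x,y):y\in M_i(x)\}$ is open. Apply Lemmas 4.5 and 4.6 to each section in direction $i$, and integrate over the other entries. This gives
$$|Z_i|\lesssim\tau^{2/d}+|Z_{i-1}|.$$
Hence $Z(\tau)=Z_k$ has measure $\lesssim\tau^{2/d}$.

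Now start at $x\in\Omega\setminus Z_k$ and perform the following steps for $i=k,k-1,\dots,1$. Replace the $i$-th entry of the current tuple $y$ by a uniform point of $M_i(y)$, and abort if the new tuple lies in $Z_{i-1}$. Let $\nu$ be the sub-probability distribution of the final tuple on the event that we never abort. It is a measure on $\Omega$.

Whenever step $i$ is reached, the current tuple $y$ lies outside $Z_i$. The new entry therefore has conditional density at most $1/\tau$, so $\nu$ has density at most $\tau^{-k}$. For the same reason, step $i$ aborts with conditional probability at most $\frac14$.

Consider a corner at $x$, with functionals $f_1,\dots,f_k$. At step $i$ we still have $y_i=x_i$, so $M_i(y)$ is symmetric about a point where $f_i\le0$. The zero set of $f_i$ is null in the facet, because the facet spans $\mathbb R^d$. The new entry thus satisfies $f_i<0$ with conditional probability at least $\frac12$. It does so without aborting with conditional probability at least $\frac14$. The corner therefore has mass at least $4^{-k}$. ∎

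**Proof of the upper bound in Theorem 3.1.** Let $\tau_j=2^j\ell^{-1/k}$ for $j\ge0$. Every $x\in\Omega$ belongs to $Z(\tau_j)$ for large $j$, and we group the points by the least such $j$. If this is $j\ge1$, then $x$ is $\tau_{j-1}^k$-supported. By Lemmas 4.2 and 4.3 and Proposition 4.4,
$$\operatorname{err}(C_\ell,C)\lesssim\tau_0^{2/d}+\sum_{j\ge1}\tau_j^{2/d}\exp\big(-c\,2^{(j-1)k}\big)\lesssim\ell^{-2/(kd)}.$$
None of the constants depends on $C$. ∎

## 5. A lower bound for all prediction rules

We will construct many preference orders, each of which can be added to the hidden model with little chance of being noticed. The following version of Assouad's argument [16] turns such a construction into a lower bound.

**Lemma 5.1.** *Consider choice functions $C_\omega$ indexed by $\omega\in\{0,1\}^J$, with $J$ finite, and suppose the following.*

*(a) For each $j\in J$, there is a set $I_j$ with $\Pr(A_1\in I_j)\le\eta\le1$ such that changing $\omega_j$ never changes $C_\omega(A)$ for $A\notin I_j$.*

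*(b) There are disjoint sets $T_j$ such that, for $B=(b_0,\dots,b_{n-1})\in T_j$, we have $b_0\in C_\omega(B)$ if and only if $\omega_j=1$.*

*Then every prediction rule satisfies*
$$\max_\omega\operatorname{err}(\hat C,C_\omega)\ge\tfrac12(1-\eta)^\ell\sum_{j\in J}\Pr(B\in T_j).$$

*Proof.* Draw $\omega$ uniformly. Condition on option sets with $B\in T_j$ and $A_1,\dots,A_\ell\notin I_j$, and on all coordinates of $\omega$ except $\omega_j$. The prediction is then independent of $\omega_j$, so it is wrong with probability at least $\frac12$. Summing over $j$ bounds the average error, and hence the maximum. ∎

### 5.1. Cutting caps from a round cone

Let $E\subseteq\mathbb R^d$ be the subspace of vectors with coordinate sum zero, and let $\mathbb B$ be its closed Euclidean unit ball. For an option $h$ with coordinate sum $s(h)>0$, put
$$z(h)=\frac{h-s(h)\mathbf 1/d}{2s(h)}\in E.$$
Any statement about $z(h)$ is understood to include $s(h)>0$. Positive options satisfy $\|z(h)\|\le\frac12$. So for every convex set $Q$ with $\frac12\mathbb B\subseteq Q\subseteq\mathbb B$, the cone
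$$G(Q)=\{h:z(h)\in Q\}$$
is coherent. The substitution $h=s(\mathbf 1/d+2z)$ has Jacobian proportional to $s^{d-1}$, and it shows that, for measurable $L\subseteq\mathbb B$,
$$|\{h\in[-1,1]^d:z(h)\in L\}|\asymp|L|.\tag{3}$$

Choose distinct unit vectors $e_1,\dots,e_k\in E$. This is also possible for $d=2$, because then $k\le2$. Fix $0<\gamma<\pi/6$ such that their pairwise angles exceed $6\gamma$, and let $\rho=\cos\gamma$. Let $\delta>0$ be small. For a unit vector $\theta$ and $\rho\le r\le1$, define
$$\operatorname{cap}(\theta,r)=\{x\in\mathbb B:x\cdot\theta>r\},\qquad L(\theta,r)=\{x\in\operatorname{cap}(\theta,r):\|x\|\le r+\delta\}.$$
Points of the cap make an angle less than $\gamma$ with $\theta$. For points of $L(\theta,r)$, the cosine of this angle exceeds $1-2\delta$, so the angle is less than $\pi\sqrt\delta$. If $r\le1-\delta$, then $L(\theta,r)$ is a cap of height $\delta$ of a $(d-1)$-dimensional ball of radius $r+\delta$, and therefore
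$$|L(\theta,r)|\asymp\delta^{d/2}.\tag{4}$$

For each $i$, choose a set $\Theta_i$ of $\gtrsim\delta^{-(d-2)/2}$ unit vectors that lie within angle $\gamma$ of $e_i$ and have pairwise angles at least $7\sqrt\delta$. By the pigeonhole principle, there is a number $R$ that is the coordinate sum of $\gtrsim\delta^{1-k}$ vectors $r\in(\delta\mathbb Z\cap[\rho,1-\delta])^k$. Let $J$ be the set of pairs $j=(\theta,r)$ with $\theta\in\Theta_1\times\dots\times\Theta_k$ and with $r$ such a vector. Then
$$\#J\gtrsim\delta^{1-kd/2}.\tag{5}$$

For $j=(\theta,r)\in J$, let
$$Q_j=\mathbb B\setminus\bigcup_{i=1}^k\operatorname{cap}(\theta_i,r_i).$$
For every $r'\in(\delta\mathbb Z\cap[\rho,1])^k$ with coordinate sum $R+\delta$, we also define a *background set*
$$Q'_{r'}=\mathbb B\setminus\bigcup_{i=1}^k\ \bigcup_{\angle(\vartheta,e_i)\le2\gamma}\operatorname{cap}(\vartheta,r'_i),$$
where $\vartheta$ ranges over unit vectors. All these sets are convex and include $\frac12\mathbb B$. Let $C_\omega$ be the coherent choice function given by all background cones $G(Q'_{r'})$, together with the cones $G(Q_j)$ for which $\omega_j=1$.

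**Lemma 5.2.** *Let $j=(\theta,r)\in J$.*

1. *A set that misses $Q_j$ and meets every background set has a point in each of the $k$ disjoint sets $L(\theta_i,r_i)$.*
2. *If $x_i\in L(\theta_i,r_i)$ for all $i$, then $\{x_1,\dots,x_k\}$ misses $Q_j$, but meets every background set and every $Q_{j'}$ with $j'\neq j$.*

*Proof.* All caps with index $i$ lie within angle $3\gamma$ of $e_i$. Caps with different indices are therefore disjoint.

For the first statement, suppose that a set misses both $Q_j$ and $L(\theta_i,r_i)$. Let $r'$ be obtained from $r$ by adding $\delta$ to $r_i$. Every point $x$ of the set that lies in $\mathbb B$ belongs to some $\operatorname{cap}(\theta_{i'},r_{i'})$. If $i'\ne i$, this cap is also removed from $Q'_{r'}$. If $i'=i$, then $\|x\|>r'_i$ and $\angle(x,e_i)\le2\gamma$, so $x$ is removed by the cap with $\vartheta=x/\|x\|$. The set thus misses $Q'_{r'}$.

For the second statement, the points clearly miss $Q_j$. Suppose that they also miss $Q'_{r'}$ or $Q_{(\theta',r')}$. Each $x_i$ must then be removed by a cap with index $i$, so $r'_i<\|x_i\|\le r_i+\delta$. Since both $r_i$ and $r_i'$ lie in $\delta\mathbb Z$, we get $r'_i\le r_i$ for all $i$.

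This is impossible for a background set, where the sum is $R+\delta$. For $Q_{(\theta',r')}$, it forces $r'=r$. But then $x_i\in L(\theta_i,r_i)\cap L(\theta'_i,r_i)$, so $\angle(\theta_i,\theta'_i)<2\pi\sqrt\delta<7\sqrt\delta$. Hence $\theta'=\theta$ as well. ∎

### 5.2. Completing the proof

**Proof of the lower bounds in Theorem 3.1.** For $j=(\theta,r)$, let $I_j$ consist of the option sets that contain distinct options $a_0,\dots,a_k$ with $z(a_i-a_0)\in L(\theta_i,r_i)$ for $i=1,\dots,k$.

If changing $\omega_j$ changes $C_\omega(A)$, then some $A-a_0$ misses $G(Q_j)$ and meets every background cone. By Lemma 5.2(1), $A\in I_j$. By (3) and (4), condition (a) of Lemma 5.1 therefore holds with $\eta\lesssim\delta^{kd/2}$. If $m\le k$, it holds with $\eta=0$.

Let $T_j$ consist of the $k$-padded option sets of size $n$ whose $k$-tuple satisfies $z(h_i)\in L(\theta_i,r_i)$ for all $i$. By Lemma 5.2(2), these sets are disjoint and satisfy condition (b). By (3), (4) and (5),
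$$\sum_{j\in J}\Pr(B\in T_j)\gtrsim\delta^{1-kd/2}\,\delta^{kd/2}=\delta.$$

If $m\ge k+1$, take $\delta=c\,\ell^{-2/(kd)}$, with $c$ small enough that $\eta\le1/(2\ell)$. If $m\le k$, take $\delta$ to be a small constant. In both cases, Lemma 5.1 gives a worst-case error $\gtrsim\delta$ for every rule. ∎

## 6. Faster rates for specific decision rules

The choice functions of Section 5 combine a large number of preference orders, each of which is imprecise. We now show that, if either feature is absent, the power of $\ell$ no longer deteriorates as $n$ grows. The natural extension achieves this without being told which kind of model produced the data.

### 6.1. Finitely many preference orders

**Theorem 6.1.** *Let $m\ge k+1$ and let $C=C_{\mathcal D}$ with $\mathcal D$ finite. Then, with constants that may depend on $\mathcal D$,*
$$\operatorname{err}(C_\ell,C)\lesssim\ell^{-2/d}(\log\ell)^{k-1}.$$
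*If the closure of every cone in $\mathcal D$ is polyhedral, then*
$$\operatorname{err}(C_\ell,C)\lesssim\ell^{-1}(\log\ell)^{k(d-1)-1}.$$

*Proof.* The set $K_k$ is the union, over all maps $\phi:\mathcal D\to\{1,\dots,k\}$, of the products
$$\prod_{i=1}^k\ \bigcap_{G:\phi(G)=i}G,$$
where an empty intersection is $\mathbb R^d$. Up to a null set, $\Omega$ is therefore a finite union of products $Q_1\times\dots\times Q_k\subseteq\Omega$ of open convex subsets of facets. In the polyhedral case, the $Q_i$ are interiors of polytopes.

For $x$ in such a product, the uniform distribution on $\prod_iM_{Q_i}(x_i)$ gives mass at least $2^{-k}$ to every corner at $x$. So $x$ is $t$-supported with $t=\prod_i|M_{Q_i}(x_i)|$.

Define integers $j_i\ge0$ by $2^{-j_i-1}<2^{1-d}|M_{Q_i}(x_i)|\le2^{-j_i}$. Put $(\alpha,\beta)=(2/d,0)$ in general, and $(\alpha,\beta)=(1,d-2)$ in the polyhedral case. By Lemma 4.5, the points with $j_1+\dots+j_k=j$ have measure $\lesssim(j+1)^{k-1+k\beta}2^{-\alpha j}$, and they have $t\asymp2^{-j}$. Lemmas 4.2 and 4.3 now give
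$$\operatorname{err}(C_\ell,C)\lesssim\sum_{j\ge0}(j+1)^{k-1+k\beta}\,2^{-\alpha j}e^{-c\ell2^{-j}}\lesssim\ell^{-\alpha}(\log\ell)^{k-1+k\beta}.\qquad∎$$

The four types of hidden model in [5] all use finitely many lower expectations, each with finitely many extreme mass functions. Their cones have polyhedral closures. For those experiments, where $d=4$ and $n\le m=8$, the error is thus at most $1/\ell$ up to logarithmic factors. In contrast, the worst-case error for $n=8$ has order $\ell^{-1/14}$.

### 6.2. E-admissibility

Let $\Delta$ be the simplex of probability mass functions, with the distance given by $\|\cdot\|_1$. For a non-empty set $P\subseteq\Delta$, *E-admissibility* is the choice function $C^P$ given by the cones
$$\{h:\ p\cdot h>0\text{ or }h>0\},\qquad p\in P.$$
We do not require $P$ to be finite, closed or convex.

**Theorem 6.2.** *Let $m\ge d+1$. For every $n\ge2$, including $n>m$,*
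$$\sup_P\operatorname{err}(C_\ell,C^P)\lesssim\Big(\frac{\log\ell}{\ell}\Big)^{1/d}.$$
*If $n\ge d+1$, then $\inf_{\hat C}\sup_P\operatorname{err}(\hat C,C^P)\gtrsim\ell^{-1/d}$.*

The proof uses two kinds of tuples. The first will rule out mass functions that are far from $P$, and the second will rule out preference orders that are too imprecise.

**Lemma 6.3.** *Let $0<\delta\le1/(16d)$.*

1. *For every $q\in\Delta$, there is a set $F_q\subseteq([-3,3]^d)^d$ of measure $\gtrsim\delta^d$ whose tuples satisfy $q\cdot h_i\le-\delta$ for all $i$, and $\max_ip\cdot h_i>0$ for all $p\in\Delta$ with $\|p-q\|_1>8d\delta$.*
2. *For all $q,q'\in\Delta$ with $\|q-q'\|_1\ge8\delta$, there is a set $F_{q,q'}\subseteq([-3,3]^d)^2$ of measure $\gtrsim\delta^d$ whose pairs satisfy $q\cdot h_1\le-\delta$, $q'\cdot h_2\le-\delta/2$, and $\max_ip\cdot h_i>0$ for all $p\in\Delta$.*

*Proof.* Let $\mathbb I_i$ be the $i$-th standard basis vector. For the first statement, let $F_q$ be given by
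$$\|h_i-(\mathbb I_i-q_i\mathbf 1)\|_\infty\le\frac1{4d}\quad\text{and}\quad-2\delta\le q\cdot h_i\le-\delta\qquad(1\le i\le d).$$
These conditions hold for $h_i=\mathbb I_i+w-(q_i+q\cdot w+t)\mathbf 1$ whenever $\|w\|_\infty\le1/(16d)$ and $\delta\le t\le2\delta$. So each $h_i$ ranges over a set of measure $\gtrsim\delta$. Since $\max_i(p_i-q_i)\ge\|p-q\|_1/(2d)$, we also have
$$\max_ip\cdot h_i\ge-2\delta+\frac{\|p-q\|_1}{4d}.$$

For the second statement, let $b_i\in[\frac12,1]$ if $q'_i>q_i$, and $b_i\in[-1,-\frac12]$ otherwise. Let $F_{q,q'}$ consist of the pairs
$$h_1=b-(q\cdot b+t)\mathbf 1,\qquad h_2=\lambda(w-h_1),$$
for all such $b$ and all $t\in[\delta,2\delta]$, $w\in(0,\delta)^d$ and $\lambda\in[\frac12,1]$.

Then $q\cdot h_1=-t$. Since $(q'-q)\cdot b\ge4\delta$, we have $q'\cdot h_1\ge2\delta$ and hence $q'\cdot h_2\le-\delta/2$. Every coordinate of $\lambda h_1+h_2$ is positive, so $\max_ip\cdot h_i>0$ for all $p\in\Delta$.

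Finally, $h_1$ ranges over a set of measure $\gtrsim\delta$, and $\|h_1\|_\infty\ge\frac12$ because $b$ has coordinates of both signs. For fixed $h_1$, the range of $h_2$ therefore contains $\gtrsim1/\delta$ disjoint cubes of side at least $\delta/2$, and so has measure $\gtrsim\delta^{d-1}$. ∎

**Proof of Theorem 6.2.** We start with the upper bound. Put $\delta=(\Lambda\log\ell/\ell)^{1/d}$ for a large constant $\Lambda$. We may assume that $\delta\le1/(16d)$, as the bound is trivial otherwise. Take a $(\delta/8)$-net of $\Delta$ with $\lesssim\delta^{1-d}$ points.

For net points $q$ and $q'$, Lemma 6.3 provides $\lesssim\ell^2$ sets $\frac13F_q$ and $\frac13F_{q,q'}$. Each of them fails to contain an observed tuple with probability at most $e^{-c\ell\delta^d}=\ell^{-c\Lambda}$. For large $\Lambda$, all of them contain one, except on an event of probability $\lesssim1/\ell$. Assume that they do.

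For a compatible cone $G$, let
$$P_G=\{f\in\Delta:\ f\cdot g\ge0\text{ for all }g\in G\}.$$
Suppose that some $f\in P_G$ has distance greater than $9d\delta$ from $P$, and let $q$ be a nearest net point. An observed tuple in $\frac13F_q$ then belongs to $K_d$, while $f$ is negative on all its entries. This contradicts (1).

Similarly, suppose that $f,f'\in P_G$ have distance greater than $9\delta$, and let $q,q'$ be nearest net points. An observed pair in $\frac13F_{q,q'}$ belongs to $K_2$ and satisfies $f\cdot h_1<0$ and $f'\cdot h_2<0$. This contradicts (1) as well. We conclude that all of $P_G$ lies within distance $14d\delta$ of a single $p\in P$.

If the natural extension errs on $B$, then, after relabelling the options, $h=(b_i-b_0)_{i=1}^{n-1}$ lies in $K_{n-1}$ and has no entry in some compatible $G$. The functionals in (2) are non-negative on positive options, so they can be rescaled to lie in $P_G$. Since $\|h_i\|_\infty\le1$, it follows that $p\cdot h_i\le14d\delta$ for all $i$. Hence $h-15d\delta\mathbf 1\notin K_{n-1}$. By Lemma 4.1 and a union bound over the choice of $b_0$, this has probability $\lesssim\delta$.

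For the lower bound, let $\delta$ be small. Choose $\gtrsim\delta^{1-d}$ open balls $U_j$ in the affine hull of $\Delta$, with centres $q_j$ and radius $9d\delta$, whose closures are disjoint and lie in the relative interior of $\Delta$. Let $C_\omega$ be E-admissibility for
$$P_\omega=\Big(\Delta\setminus\bigcup_jU_j\Big)\cup\{q_j:\omega_j=1\}.$$

Suppose that changing $\omega_j$ changes whether $a_0$ is chosen from $A$. The polytope
$$N=\{p\in\Delta:\ p\cdot(a-a_0)\le0\text{ for all }a\in A\setminus\{a_0\}\}$$
must then contain $q_j$ and lie in the union of the balls. Being connected, it lies in $U_j$.

Inequalities that are nowhere tight on $N$, including those that define $\Delta$ within its affine hull, can be dropped without changing $N$. A non-empty bounded polyhedron in a space of dimension $d-1$ needs at least $d$ inequalities. So at least $d$ options $a\ne a_0$ satisfy $p\cdot(a-a_0)=0$ for some $p\in U_j$, and hence $|q_j\cdot(a-a_0)|\le9d\delta$. Given $a_0$, each option does so independently with probability $\lesssim\delta$. Condition (a) of Lemma 5.1 thus holds with $\eta\lesssim\delta^d$.

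Let $T_j$ consist of the $d$-padded option sets of size $n$ whose $d$-tuple lies in $\frac13F_{q_j}$. By Lemma 6.3(1), these sets are disjoint, satisfy condition (b), and have total probability $\gtrsim\delta^{1-d}\delta^d=\delta$. Taking $\delta=c\,\ell^{-1/d}$ with $c$ small completes the proof. ∎

**Running Example 6.4.** Suppose that the dispatcher used E-admissibility, unknown to the operator. Since $m=5\ge d+1$, the natural extension of her archive then has error $\lesssim(\log\ell/\ell)^{1/3}$ on lists of any fixed length. This includes lists longer than any that she ever saw. ◊

## 7. Conclusion and future work

For uniformly random options, the natural extension is a rate-optimal way to predict a coherent choice function. With at least three states, reaching a worst-case error $\varepsilon$ on choices among $n$ options takes of the order of $\varepsilon^{-(n-1)d/2}$ observations, and no other rule needs fewer in order of magnitude. This exponential dependence on $n$ comes from the generality of coherence itself. For E-admissibility and for finite families of preference orders, the power of $1/\varepsilon$ stays bounded as $n$ grows.

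Several questions remain. The two bounds in Theorem 6.2 differ by a factor $(\log\ell)^{1/d}$, and we have not determined the optimal rate for E-admissibility when $3\le n\le d$. Theorem 6.1 gives only upper bounds, and we do not claim that its powers of the logarithm are sharp. Finally, our observations are free of mistakes. A single mistaken rejection can make an assessment inconsistent, so noisy choices would require a different estimator.

## References

[1] T. Seidenfeld, M. J. Schervish, J. B. Kadane, Coherent choice functions under uncertainty, *Synthese* 172 (2010) 157–176.

[2] J. De Bock, G. de Cooman, Interpreting, axiomatising and representing coherent choice functions in terms of desirability, in: *Proceedings of ISIPTA 2019*, PMLR, pp. 125–134.

[3] A. Van Camp, E. Miranda, G. de Cooman, Natural extension of choice functions, in: *Proceedings of IPMU 2018*, Springer, pp. 201–213.

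[4] A. Decadt, J. De Bock, G. de Cooman, Inference with choice functions made practical, arXiv:2005.03098 (2020).

[5] A. Decadt, A. Erreygers, J. De Bock, Extending choice assessments to choice functions: An algorithm for computing the natural extension, arXiv preprint (2024).

[6] H. Groemer, On the mean value of the volume of a random polytope in a convex set, *Archiv der Mathematik* 25 (1974) 86–90.

[7] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35 (1988) 274–291.

[8] V.-E. Brunel, Methods for estimation of convex sets, arXiv:1709.03137, Section 2.1.

[9] S. Har-Peled, On the expected complexity of random convex hulls, arXiv:1111.5340 (2011).

[10] A. Cholaquidis, A. Cuevas, Set estimation under biconvexity restrictions, arXiv:1810.08057 (2018).

[11] C. P. Chambers, F. Echenique, N. S. Lambert, Recovering preferences from finite data, *Econometrica* 89 (2021) 1633–1664.

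[12] G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17 (1970) 1–20.

[13] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete & Computational Geometry* 2 (1987) 127–151.

[14] I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, G. Rote, Random polytopes and the wet part for arbitrary probability distributions, arXiv:1902.06519 (2019).

[15] B. Efron, The convex hull of a random set of points, *Biometrika* 52 (1965) 331–343.

[16] P. Assouad, Deux remarques sur l'estimation, *Comptes Rendus de l'Académie des Sciences, Série I* 296 (1983) 1021–1024.
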